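\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Generalized entropies on subrings of the real line]
{Generalized entropies on subrings of the real line and the pentagon recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 39B22, 94A17; Secondary 11R27}
\keywords{Generalized entropies, Tsallis entropy, functional equation, units, pentagon recurrence, lower bounds}

\begin{abstract}
Bennequin and Vigneaux showed that a functional equation expressing the chain rule of degree $\alpha>0$ forces symmetry at rational arguments. We ask how far $\Qq$ can be replaced by a ring. For $\alpha\neq2$, symmetry is forced on a finitely generated subring $R\neq\Zz$ of $\Rr$ if and only if $R$ consists of algebraic numbers and has two multiplicatively independent units. The same condition decides whether the multiples of the entropy are the only solutions on $R$ (for $\alpha=1,2$, the only ones continuous at $0$). Thus decimal fractions suffice and binary fractions do not. We also prove two lower bounds. At most $n$-digit decimals, a deduction of symmetry within the decimals requires exponentially many digits. For $\alpha=2$ and most fractions $p/q$, the shortest deduction of symmetry uses on the order of $\log q/\log\log q$ instances of the equation.
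\end{abstract}

\maketitle

\section{Motivation and results}

This paper concerns the functional equation
\begin{equation}\label{main_eq}
u(1-x)+(1-x)^\alpha u\left(\frac{y}{1-x}\right)
= u(y)+(1-y)^\alpha u\left(\frac{1-x-y}{1-y}\right),
\end{equation}
where $\alpha>0$ is fixed, $x,y\in[0,1)$ and $x+y\leq1$, when the arguments of $u$ are confined to a subring of $\Rr$.

The equation comes from the chain rule. An outcome of the law $(y,1-x-y,x)$ can be identified by two binary questions, starting either with the last outcome or with the first one, and \eqref{main_eq} says that both procedures yield the same information. It is satisfied by the binary entropies
\[
s_1(x)=-x\log_2x-(1-x)\log_2(1-x),\qquad
s_\alpha(x)=\frac{x^\alpha+(1-x)^\alpha-1}{1-\alpha}\quad(\alpha\neq1).
\]
It does not presuppose that $u$ is \emph{symmetric}, i.e.\ that $u(x)=u(1-x)$. Bennequin and Vigneaux used the action of the modular group to prove that every solution is symmetric on $\Qq\cap[0,1]$ \cite[Thm.~1.3]{BV}. They deduced that the measurable solutions on $[0,1]$ are the multiples of $s_\alpha$ \cite[Thm.~1.1]{BV}, and that for $\alpha\neq1$ the same is true of all solutions on $\Qq\cap[0,1]$ \cite[Cor.~1.4]{BV}.

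Their descent performs a division at each step, so it needs a field. One may ask whether the conclusions need one too. Is the entropy still determined if all probabilities, conditional ones included, must be terminating decimals? And is a descent of unbounded length really necessary?

Call a pair $(x,y)$ as above an \emph{instance} of \eqref{main_eq}, and call the four numbers at which $u$ is evaluated its \emph{arguments}. Let $R\neq\Zz$ be a subring of $\Rr$ containing $1$; such a ring is dense in $\Rr$. A \emph{solution over $R$} is a function $u:R\cap[0,1]\to\Rr$ that satisfies every instance whose arguments lie in $R$. We say that $R$ is \emph{algebraic} if all its elements are, and that it has \emph{higher rank} if it is algebraic and contains two multiplicatively independent units.

\begin{theorem}\label{thm_main}
Let $\alpha>0$ and let $R\neq\Zz$ be a subring of $\Rr$.
\begin{enumerate}
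\item[(a)] Suppose that $R$ has higher rank, and let $u$ be a solution over $R$.
\begin{enumerate}
\item[(i)] If $\alpha\neq2$, then $u$ is symmetric.
\item[(ii)] If $\alpha\neq1,2$, then $u$ is a multiple of $s_\alpha$.
\item[(iii)] For any $\alpha$, if $u$ is continuous at $0$, then $u$ is a multiple of $s_\alpha$.
\end{enumerate}
\item[(b)] Suppose that $R$ is finitely generated or algebraic, and does not have higher rank. Then some solution over $R$ vanishes near $0$ and $1$ and is not symmetric. In particular, (i), (ii) and (iii) all fail.
\end{enumerate}
\end{theorem}

For example, (i)--(iii) hold over $\Zz[1/10]$ and over $\Zz[2\cos(2\pi/7)]$. They fail over $\Zz[1/2]$ and $\Zz[\sqrt2]$, which are too small, and also over $\Zz[1/10,\pi]$, which is too large.

For $\alpha=1$, continuity cannot be dropped from (iii): if $v_3$ is the $3$-adic valuation, then $xv_3(x)+(1-x)v_3(1-x)$, extended by $0$ at the endpoints, is a solution over $\Zz[1/10]$ that vanishes at $1/2$ but not at $1/4$. For $\alpha=2$, we prove without continuity that $u(x)+u(1-x)$ is a multiple of $s_2$, but we do not know whether $u$ must be symmetric, even over $\Zz[1/10]$.

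In our proof, the role of the modular group is taken by the dihedral group of order ten. A \emph{pentagon} is a sequence $(z_i)_{i\in\Zz/5\Zz}$ in $(0,1)$ such that
\begin{equation}\label{recurrence}
1-z_i=z_{i-1}z_{i+1}\qquad\text{for all }i.
\end{equation}
It is a pentagon \emph{over $R$} if its entries lie in $R$. We recall in Section~\ref{sec_pentagon} that pentagons correspond bijectively to \emph{proper} instances, those with $x,y>0$ and $x+y<1$. By rotation and reflection, a pentagon over $R$ therefore carries ten instances (not always distinct), all with arguments in $R$. Theorem~\ref{thm_main} rests on two facts about pentagons, one analytic and one arithmetic.

\begin{theorem}[Rigidity]\label{thm_rigidity}
Suppose that $u$ satisfies the ten instances carried by a pentagon $(z_i)$. If $\alpha\neq2$, then $u(z_i)=u(1-z_i)$ for all $i$. If $\alpha\neq1$, then $(u(z_i)+u(1-z_i))/s_\alpha(z_i)$ does not depend on $i$.
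\end{theorem}

\begin{theorem}[Scarcity]\label{thm_scarcity}
\leavevmode
\begin{enumerate}
\item[(a)] Over all the algebraic subrings of $\Rr$ that do not have higher rank, taken together, there are only finitely many pentagons. None has a rational entry, and the only one contained in a quadratic field has all its entries equal to $(\sqrt5-1)/2$.
\item[(b)] Let $R\subset\Rr$ be a finitely generated ring containing a transcendental number $\theta\in(0,1)$, and let $T_n$ be the Chebyshev polynomial of degree $n$. For all large $n$, neither $T_n(\theta)^2$ nor $1-T_n(\theta)^2$ is an entry of a pentagon over $R$.
\end{enumerate}
\end{theorem}

Our other two results measure the cost of deducing symmetry. Say that a set of instances \emph{settles} $r\in(0,1)$ if $u(r)=u(1-r)$ for every $u:[0,1]\to\Rr$ that satisfies them. The diagonal instances $x=y$ used in \cite{BV} settle $p/q$ without any denominator larger than $q$. Within the decimals, nothing similar is possible. Let $L_\alpha(r)$ be the least $L$ such that $r$ is settled by the instances with arguments in $10^{-L}\Zz$, and $L_\alpha(r)=\infty$ if there is no such $L$. Let $\rho$ be Dickman's function: as $Q\to\infty$, the proportion of the positive integers up to $Q$ with no prime factor above $Q^\delta$ tends to $\rho(1/\delta)$. One has $\rho(2)=1-\log2$, and $\rho(t)\to0$ as $t\to\infty$ \cite[Ch.~III.5]{Tenenbaum}.

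\begin{theorem}[Precision]\label{thm_precision}
Let $r$ range over $10^{-n}\Zz\cap(0,1)$.
\begin{enumerate}
\item[(a)] If $\alpha\neq2$, then $L_\alpha(r)\leq C\cdot10^n$ for every $r$, where $C$ is an absolute constant.
\item[(b)] Let $\alpha>0$ and $0<\delta\leq1/2$. As $n\to\infty$, the inequality $L_\alpha(r)>10^{\delta n/2}/n$ holds for a proportion at least $1-2\rho(1/\delta)-o(1)$ of the numbers $r$.
\end{enumerate}
\end{theorem}

For large $n$, more than a third of the $n$-digit decimals thus need over $10^{n/4}/n$ digits. We have not determined the optimal exponent.

Finally, allow arbitrary real arguments, and let $N_\alpha(r)$ be the least number of instances that settle $r$. A classical argument, recalled in Section~\ref{sec_length}, gives $N_\alpha(r)\leq6$ when $\alpha\neq2$. In degree two, on the contrary, no proof of the symmetry theorem of \cite{BV} can use a bounded number of instances.

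\begin{theorem}[Length]\label{thm_length}
There is an absolute constant $C$ such that, for every large integer $q$,
\[
\frac15\,\frac{\log q}{\log\log q}< N_2\left(\frac pq\right)\leq C\,\frac{\log q}{\log\log q}.
\]
The upper bound holds for all integers $0<p<q$, and the lower bound for all but at most $q^{4/5}$ of them.
\end{theorem}

Over fields, equations of this kind are well understood. Dar\'oczy \cite{Daroczy} found the symmetric solutions for $\alpha\neq1$ without any regularity, and the second assertion of Theorem~\ref{thm_rigidity} is his argument read on a pentagon. He also showed that continuity at $0$ singles out $s_1$ among the normalized symmetric solutions on $[0,1]$; see the survey \cite{GM}. Maksa \cite{Maksa} solved over $\Rr$ the equation with four unknown functions, of which \eqref{main_eq} is a special case. Degree two is known to be exceptional there, because derivations of $\Rr$ give additional solutions (see also \cite{Aczel}). J\"ackle and Keller \cite{JK} studied the chain rule without symmetry, on all finite laws. They obtained uniqueness over $\Rr$ for $\alpha\neq1,2$, and over $\Qq$ for $\alpha\neq1$. Like \cite{BV}, these works divide freely. We know of no earlier uniqueness theorem for \eqref{main_eq} over a finitely generated subring of $\Rr$, and of no earlier lower bound for the size or the number of the instances required.

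For $\alpha=1$, the link between \eqref{main_eq} and the five-term relation of the dilogarithm appears in the work of Cathelineau and Kontsevich; see \cite[Prop.~3.8]{EVG}. The other tools that we borrow are credited where they are used.

\section{The pentagon recurrence}\label{sec_pentagon}

Up to signs, \eqref{recurrence} is the recurrence of Gauss's \emph{pentagramma mirificum}, also known as the Lyness $5$-cycle. Given a proper instance $(x,y)$, set
\begin{equation}\label{entries}
z_0=\frac{x}{1-y},\quad z_1=1-x,\quad z_2=1-y,\quad z_3=\frac{y}{1-x},\quad z_4=1-z_0z_3.
\end{equation}
These numbers lie in $(0,1)$, and
\begin{equation}\label{z4}
z_4=\frac{z_1+z_2-1}{z_1z_2}=\frac1{z_1}+\frac1{z_2}-\frac1{z_1z_2}.
\end{equation}
The five relations \eqref{recurrence} follow at once. Conversely, a pentagon is determined by $z_1$ and $z_2$, and it satisfies $1-z_2=z_1z_3<z_1$, so it comes from a unique proper instance. That instance reads
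\begin{equation}\label{instance}
u(z_1)+z_1^\alpha u(z_3)=u(1-z_2)+z_2^\alpha u(1-z_0).
\end{equation}
Since $z_4=1-z_0z_3$, its arguments lie in a ring $R$ if and only if all five entries do. The substitutions $i\mapsto k\pm i$ preserve \eqref{recurrence}; applied to \eqref{instance}, they give the ten instances carried by the pentagon.

The instances with $x=0$, $y=0$ or $x+y=1$ all hold if $u(0)=u(1)=0$. Conversely, for any $z\in R\cap(0,1)$, the instances $(z,0)$ and $(0,z)$ give $u(0)=0$ and $u(1)=0$. Hence $u$ is a solution over $R$ if and only if $u(0)=u(1)=0$ and \eqref{instance} holds for every pentagon over $R$.

\section{Rigidity: proof of Theorem \ref{thm_rigidity}}

We need a fact about the kernel
\[
\Gamma(s,s')=\tfrac12\left(s^\alpha+s'^\alpha-|s-s'|^\alpha\right),\qquad s,s'\geq0,
\]
which has rank one when $\alpha=2$. For $\alpha<2$ it goes back to Schoenberg \cite{Schoenberg}, and higher powers of distances on a line are treated in \cite{DGM}. We give a direct proof of the case that we use.

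\begin{lem}\label{lem_kernel}
If $\alpha\neq2$ and $0<p_1<p_2<p_3$, then the matrix $(\Gamma(p_i,p_j))_{1\leq i,j\leq3}$ is invertible.
\end{lem}

\begin{proof}
Suppose that $\alpha<2$. By scaling, $\int_0^\infty|e^{\mathrm{i}s\xi}-1|^2\xi^{-1-\alpha}\,\dd\xi$ is a positive constant times $|s|^\alpha$. Up to that constant, the matrix is therefore the real Gram matrix, in $L^2(\xi^{-1-\alpha}\dd\xi)$, of the linearly independent functions $e^{\mathrm{i}p_j\xi}-1$.

Suppose now that $\alpha>2$, and put $E(t)=(1+t)^\alpha-t^\alpha-1$. This function is strictly convex on $[0,\infty)$, with $E(0)=0$, $E'(0)=\alpha$ and $E(t)=t^\alpha E(1/t)$. Hence, for $t>0$,
\begin{equation}\label{E_ineq}
tE'-E>0,\qquad E>2t,\qquad E>2t^{\alpha-1},
\end{equation}
and in particular $W:=E^2-4t^\alpha>0$. For $0<s<s'$, the quotient $\Gamma(s,s')/(ss')^{\alpha/2}$ depends only on $\tau=\log(s'/s)$. In terms of $t=1/(e^\tau-1)$, it equals
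\[
\kappa(\tau)=\frac{(1+t)^\alpha+t^\alpha-1}{2(t(1+t))^{\alpha/2}}.
\]
Using $\dd t/\dd\tau=-t(1+t)$, we find
\[
\kappa^2-1=\frac{W}{4(t(1+t))^{\alpha}},\qquad
\frac{\dd\kappa}{\dd\tau}=\frac\alpha2\cdot\frac{E-2t}{2(t(1+t))^{\alpha/2}}.
\]
So $\kappa=\cosh\varphi$ for a positive function $\varphi(\tau)$, which tends to $0$ with $\tau$ and satisfies
\[
\frac{\dd\varphi}{\dd\tau}=\frac\alpha2\cdot\frac{E-2t}{\sqrt W}>0.
\]
Moreover,
\[
\frac{\dd}{\dd t}\,\frac{E-2t}{\sqrt W}
=\frac{2(tE'-E)(E-2t^{\alpha-1})+2(\alpha-2)t^{\alpha-1}(E-2t)}{W^{3/2}},
\]
which is positive by \eqref{E_ineq}. Since $t$ decreases as $\tau$ increases, $\varphi$ is strictly increasing and strictly concave. Its values $a,b,c$ at $\log(p_2/p_1)$, $\log(p_3/p_2)$, $\log(p_3/p_1)$ thus satisfy $\max(a,b)<c<a+b$. The determinant of our matrix, divided by $(p_1p_2p_3)^\alpha$, is
\[
\begin{vmatrix}
1&\cosh a&\cosh c\\ \cosh a&1&\cosh b\\ \cosh c&\cosh b&1
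\end{vmatrix}
=\bigl(\cosh(a+b)-\cosh c\bigr)\bigl(\cosh c-\cosh(a-b)\bigr),
\]
and this is positive.
\end{proof}

Let $(z_i)$ and $u$ be as in the theorem, and write
\[
m_i=z_i^\alpha,\qquad g_i=u(z_i)+u(1-z_i),\qquad h_i=u(z_i)-u(1-z_i).
\]
The ten instances come in five pairs,
\begin{align*}
u(z_i)+m_iu(z_{i+2})&=u(1-z_{i+1})+m_{i+1}u(1-z_{i-1}),\\
u(1-z_i)+m_iu(1-z_{i+2})&=u(z_{i+1})+m_{i+1}u(z_{i-1}).
\end{align*}
Their sums and differences are
\begin{align}
g_i+m_ig_{i+2}-g_{i+1}-m_{i+1}g_{i-1}&=0,\label{eq_g}\\
h_i+m_ih_{i+2}+h_{i+1}+m_{i+1}h_{i-1}&=0.\label{eq_h}
\end{align}

Suppose that $\alpha\neq2$. Consider the points and weights
\[
(p_0,p_1,p_2,p_3)=(0,z_1z_3,z_1,1),\qquad
(c_0,c_1,c_2,c_3)=(m_2h_0,h_1,h_2,m_1h_3),
\]
and the function $f(t)=\sum_{j=0}^3c_j|t-p_j|^\alpha$. Equation \eqref{eq_h} for $i=1$ says that $\sum_jc_j=0$. By \eqref{recurrence}, we have $p_2-p_1=z_1z_2z_4$, $p_3-p_1=z_2$ and $p_3-p_2=z_0z_2$, so that
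\begin{align*}
f(p_0)&=m_1(h_2+h_3+m_3h_1),& f(p_1)&=m_1m_2(h_3+m_3h_0+m_4h_2),\\
f(p_2)&=m_1m_2(h_0+m_4h_1+m_0h_3),& f(p_3)&=m_2(h_0+h_1+m_0h_2).
\end{align*}
Equations \eqref{eq_h} for $i=2,3,4,0$ show that these four values all equal $-m_1m_2h_4$. As $\Gamma(\cdot,0)=0$, we obtain
\[
\sum_{j=1}^3\Gamma(p_i,p_j)c_j=\frac12\Bigl(p_i^\alpha\sum_{j=0}^3c_j+f(p_0)-f(p_i)\Bigr)=0
\qquad(i=1,2,3).
\]
Lemma~\ref{lem_kernel} gives $c_1=c_2=c_3=0$. Then $c_0=0$ and $f=0$, so every $h_i$ vanishes.

Suppose that $\alpha\neq1$. Add the equations \eqref{eq_g} for $i=0$ and $i=4$, and subtract $m_0$ times the one for $i=2$. The result is
\[
(m_4+m_3m_0-1)\,g_1=(m_1+m_0m_2-1)\,g_4.
\]
Now $m_i+m_{i-1}m_{i+1}-1=(1-\alpha)s_\alpha(z_i)\neq0$, so $g_1/s_\alpha(z_1)=g_4/s_\alpha(z_4)$. Rotating the indices shows that the five ratios agree. \qed

\section{Scarcity: proof of Theorem \ref{thm_scarcity}}

\subsection*{Algebraic rings}
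Let $(z_i)$ be a pentagon over an algebraic ring that does not have higher rank. Put $R_0=\Zz[z_0,\dots,z_4]$, and let $K\subset\Rr$ be its field of fractions. Let $S$ consist of the archimedean places of $K$ and of the finite places $v$ such that $|z_i|_v>1$ for some $i$.

We first show that $|S|\leq2$. The ring $\Oo_KR_0$ is the ring $\Oo_{K,S}$ of $S$-integers, since the two have the same localization at each prime of $\Oo_K$. Since $R_0$ spans $K$ over $\Qq$, there is an integer $n\geq1$ with $n\Oo_K\subset R_0$, and then $n\Oo_{K,S}\subset R_0$. The $S$-units congruent to $1$ modulo $n\Oo_{K,S}$ are therefore units of $R_0$. They have finite index in $\Oo_{K,S}^\times$, whose rank is $|S|-1$ by Dirichlet's theorem. Hence $|S|-1\leq1$.

Each $z_i$ and each $1-z_i$ is a nonzero $S$-integer, of absolute value less than $1$ at the place $v_0$ given by the inclusion $K\subset\Rr$. By the product formula, $S=\{v_0,v\}$ for a second place $v$, and
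\begin{equation}\label{large}
|z_i|_v>1,\qquad|1-z_i|_v>1\qquad\text{for all }i.
\end{equation}
If $v$ were finite, \eqref{recurrence} would give $|z_i|_v=|z_{i-1}|_v|z_{i+1}|_v$. Multiplying over $i$, we would get $\prod_i|z_i|_v=1$, which contradicts \eqref{large}. So $v$ is archimedean, $K$ has degree $2$ or $3$, and the $z_i$ are algebraic integers. Since they lie in $(0,1)$, they are irrational. By \eqref{large}, together with \eqref{z4} and its rotations, all their conjugates have modulus less than $3$. There are finitely many algebraic integers of degree at most $3$ with this property.

If $K$ is quadratic, the conjugate of $z_i$ lies in $(-3,-1)\cup(2,3)$, so the trace of $z_i$ is $-2$, $-1$ or $3$. The only candidates are then $\sqrt2-1$, $\sqrt3-1$, $\gamma$ and $\gamma^2$, where $\gamma=(\sqrt5-1)/2$. The value $\gamma^2$ cannot occur, because $1-\gamma^2=\gamma$ is not a product of two elements of $\{\gamma,\gamma^2\}$. The other three generate different fields, so the entries are all equal, and \eqref{recurrence} gives $z_i=\gamma$. This proves (a).

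\subsection*{Rings with a transcendental element}
We count the zeros of a logarithmic differential, as in the proof of Mason's inequality \cite{Mason}. Complete $\theta$ to a transcendence basis $\theta,\theta_2,\dots,\theta_d$ of the field of fractions of $R$, and let $k$ be the algebraic closure of $\Qq(\theta_2,\dots,\theta_d)$ in $\Cc$. The field $k(R)$ is a finite extension of $k(\theta)$, of degree $D$ say. It is the function field of a smooth projective curve over $k$. Let $P$ be the finite set of poles of a finite system of generators of $R$. Every element of $R$ is then a function on the curve, regular outside $P$. Below, $O(1)$ denotes a quantity bounded independently of $n$.

Let $w$ be $T_n(\theta)^2$ or $1-T_n(\theta)^2$. Recall that $1-T_n(X)^2=(1-X^2)U_{n-1}(X)^2$, and that the roots of $T_n$ and $U_{n-1}$ are simple and lie in $(-1,1)$. For all but finitely many $\beta\in k$, the function $\theta-\beta$ has $D$ simple zeros, all outside $P$. Consequently, each of $w$ and $1-w$ is a function of degree $2nD$ with the following properties:
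\begin{enumerate}
\item it has $nD+O(1)$ distinct zeros outside $P$, and all but $O(1)$ of them have order exactly two;
\item none of its zeros on the curve has order greater than $2D$.
\end{enumerate}

Suppose that $w$ is an entry of a pentagon over $R$. After a rotation, $w=z_1$, and so
\begin{equation}\label{three_rel}
z_0z_2=1-w,\qquad1-z_0=wz_4,\qquad1-z_2=wz_3.
\end{equation}
Outside $P$, the zeros and poles of the three functions $z_0$, $z_2$ and $z_0/z_2$ are zeros of $1-w$. At a double zero of $1-w$ outside $P$, the orders of $(z_0,z_2)$ are $(0,2)$, $(2,0)$ or $(1,1)$, so one of the three functions has order zero there. It follows that one of them, say $f$, has at most $\frac23nD+O(1)$ distinct zeros and poles in total.

If $f$ is not constant, then $\dd f/f$ is a nonzero differential whose poles are simple and lie at those points. The degree of its divisor depends only on the genus, so it has at most $\frac23nD+O(1)$ zeros. But by \eqref{three_rel}, $f-1$ vanishes to order at least two at every double zero of $w$ outside $P$. This gives $nD+O(1)$ zeros of $\dd f/f$. For large $n$, the function $f$ must therefore be constant, and its value is $1$.

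Since $z_0\neq1$ and $z_2\neq1$, this means that $z_0=z_2$. Then $w=(1-z_2)(1+z_2)$, and the last relation in \eqref{three_rel} becomes $(1+z_2)z_3=1$. So every zero of $1+z_2$ lies in $P$, and it is a zero of $w$ of the same order. By (2), the degree of $1+z_2$ is at most $2D|P|$. On the other hand, this degree is $nD$, because $z_2^2=1-w$. This is impossible for large $n$, which proves (b). \qed

\section{Units: proof of Theorem \ref{thm_main}}

Under the hypotheses of (b), there is a number $r\in R\cap(0,1)$, $r\neq1/2$, such that neither $r$ nor $1-r$ is an entry of a pentagon over $R$. For algebraic $R$, this follows from Theorem~\ref{thm_scarcity}(a). Otherwise, let $\theta$ be the fractional part of a transcendental element of $R$, and take $r=T_n(\theta)^2$ with $n$ large; this number lies in $[0,1]$ and is transcendental. By \eqref{instance}, $r$ is not an argument of any proper instance with arguments in $R$. The indicator function of $\{r\}$ is thus a solution over $R$, and it has the properties claimed.

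For (a), we construct pentagons from units. For $a\in R\setminus\{0\}$, let $G_a$ be the group of positive units of $R$ that are congruent to $1$ modulo $aR$.

\begin{lem}\label{lem_units}
Suppose that $R$ has higher rank. Then each $G_a$ is dense in $(0,\infty)$. If $z\in R\cap(0,1)$ and $\varepsilon\in G_z\cap(1-z,1)$, there is a pentagon over $R$ with $z_1=z$ and $z_2=\varepsilon$.
\end{lem}

\begin{proof}
Choose multiplicatively independent positive units $\varepsilon_1,\varepsilon_2$, and put $R_0=\Zz[a,\varepsilon_1^{\pm1},\varepsilon_2^{\pm1}]$. Since $a$ is algebraic, $aR_0$ contains an integer $n\geq1$. The additive group of $R_0$ is torsion-free of finite rank, so $R_0/nR_0$ is finite, and so is $R_0/aR_0$. Hence $G_a$ contains $\varepsilon_1^j$ and $\varepsilon_2^j$ for some $j\geq1$. These generate a dense subgroup, because the ratio of their logarithms is irrational.

For the second assertion, the instance $(1-z,1-\varepsilon)$ is proper, and the entries $z_0=(1-z)/\varepsilon$ and $z_3=(1-\varepsilon)/z$ in \eqref{entries} belong to $R$.
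\end{proof}

Let $u$ be a solution over $R$, and let $z,z'\in R\cap(0,1)$. Choose $\varepsilon\in G_{zz'}\subset G_z\cap G_{z'}$ with $\max(1-z,1-z')<\varepsilon<1$. By the lemma, there are two pentagons over $R$, one containing $z$ and $\varepsilon$, the other containing $z'$ and $\varepsilon$. Theorem~\ref{thm_rigidity} now gives (i). It also shows that, for every $\alpha\neq1$, there is $\lambda\in\Rr$ such that
\begin{equation}\label{even_part}
u(z)+u(1-z)=2\lambda s_\alpha(z)\qquad\text{for all }z\in R\cap[0,1].
\end{equation}
Together with (i), this gives (ii).

Suppose finally that $u$ is continuous at $0$. Then it is continuous at $1$, by (i) if $\alpha\neq2$ and by \eqref{even_part} if $\alpha=2$. Thus
\[
\omega(\delta)=\sup\{|u(z)|: z\in R\cap[0,1],\ \min(z,1-z)\leq\delta\}
\]
tends to $0$ with $\delta$. Let $0<\delta<\eta<1/2$, and let $z,z'\in R\cap[\eta,1-\eta]$ satisfy $|z-z'|<\delta$. Choose $\varepsilon\in G_{zz'}$ such that $y=1-\varepsilon$ lies strictly between $\max(z,z')-\delta$ and $\min(z,z')$. The instance $(1-z,y)$ has its arguments in $R$, and it reads
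\[
u(z)-u(y)=\varepsilon^\alpha u\left(\frac{z-y}{\varepsilon}\right)-z^\alpha u\left(1-\frac{z-y}{z}\right).
\]
Since $z,\varepsilon\geq\eta$, we get $|u(z)-u(y)|\leq2\omega(\delta/\eta)$. The same holds for $z'$, so $|u(z)-u(z')|\leq4\omega(\delta/\eta)$.

Hence $u$ is uniformly continuous on each $R\cap[\eta,1-\eta]$. Being continuous at $0$ and $1$, it extends continuously to $[0,1]$. The proper instances in which $1-x$ and $1-y$ are units have their arguments in $R$, and they are dense among all instances. The extension therefore satisfies \eqref{main_eq} everywhere. It is measurable, so it is a multiple of $s_\alpha$ by \cite[Thm.~1.1]{BV}. This proves (iii). \qed

\section{Precision: proof of Theorem \ref{thm_precision}}

Put $R=\Zz[1/10]$ and $Q=10^n$. The positive units of $R$ are the numbers $2^i5^j$ with $i,j\in\Zz$.

For (a), we may assume that $r\geq1/2$. For each integer $0\leq j\leq Q$, there is a unit $2^i5^j$ in $(1/2,1]$. The ring $R/rR$ has fewer than $Q$ elements, so two of these units are congruent modulo $rR$. The smaller one divided by the larger one is a unit $\varepsilon\in G_r\cap(1/2,1)$, whose exponents are $O(Q)$. By Lemma~\ref{lem_units}, there is a pentagon over $R$ with $z_1=r$ and $z_2=\varepsilon$. By \eqref{entries}, the $2$-adic and $5$-adic valuations of its entries are at least $-CQ$, for an absolute constant $C$. Its ten instances settle $r$, by Theorem~\ref{thm_rigidity}.

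For (b), we count the entries of pentagons with few digits.

\begin{lem}\label{lem_count_digits}
Let $0<\delta\leq1/2$ and $Q^\delta>5$, and let $L\geq1$ be an integer. Consider the integers $0<a<Q$ that have a prime factor $p>Q^\delta$ and are such that $a/Q$ belongs to a pentagon with entries in $10^{-2L}\Zz$. Their number is $O_\delta(nL^2Q^{1-\delta})$.
\end{lem}

\begin{proof}
Rotate the pentagon so that $z_1=a/Q$. Each of $z_0$ and $z_2$ is a positive unit times a positive integer prime to $10$. As $z_0z_2=(Q-a)/Q$, the product of these two integers divides $Q-a$. After a reflection if necessary,
\[
z_2=2^i5^jd,\qquad d\mid Q-a,\qquad d\leq Q^{1/2},\qquad\gcd(d,10)=1.
\]

Fix $d$. We have $i,j\geq-2L$ and $z_2<1$, so $5^j\leq2^{2L}$ and $|j|\leq2L$. For each $j$, the inequalities $1/Q\leq1-z_1<z_2<1$ leave $O(n)$ values of $i$. There are thus $O(nL)$ choices for $z_2$.

Fix $z_2$ as well. Since $1-z_2=z_1z_3$ and $p>5$, the prime $p$ divides the positive integer $10^{2L}(1-z_2)$, which is less than $10^{2L}$. This leaves at most $2L/(\delta n)$ choices for $p$.

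Finally, $p$ divides $a$ but not $Q$, so it does not divide $d$. The conditions $p\mid a$ and $d\mid Q-a$ then determine $a$ modulo $pd$, and leave at most $Q^{1-\delta}/d+1$ values of $a$. The total is
\[
O_\delta\Bigl(L^2\sum_{d\leq Q^{1/2}}\bigl(Q^{1-\delta}/d+1\bigr)\Bigr)=O_\delta(nL^2Q^{1-\delta}).\qedhere
\]
\end{proof}

Take $n$ large and $L=\lfloor Q^{\delta/2}/n\rfloor$, so that the bound in the lemma is $o(Q)$. Outside a proportion $2\rho(1/\delta)+o(1)$ of the numbers $r=a/Q$, we have $r\neq1/2$, both $a$ and $Q-a$ have a prime factor above $Q^\delta$, and neither is counted by the lemma. Let $r$ be such a number. If a proper instance has its arguments in $10^{-L}\Zz$, then its pentagon has entries in $10^{-2L}\Zz$, because $z_4=1-z_0z_3$. That pentagon contains neither $r$ nor $1-r$, so $r$ is not an argument of the instance. The indicator function of $\{r\}$ therefore satisfies all instances with arguments in $10^{-L}\Zz$, and $L_\alpha(r)\geq L+1$. \qed

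\section{Length: proof of Theorem \ref{thm_length}}\label{sec_length}

\subsection*{The upper bound}
We use the classical passage to the cocycle equation (see \cite{GM}), and the standard fact that the antisymmetric part of a $2$-cocycle is biadditive. For $a,b>0$, put $F(a,b)=(a+b)^\alpha u(a/(a+b))$ and $H(a,b)=F(a,b)-F(b,a)$. The instance $(x,y)=(c,a)/(a+b+c)$ says that
\[
\Delta(a,b,c):=F(a+b,c)+F(a,b)-F(a,b+c)-F(b,c)
\]
vanishes. For any function $u$,
\[
H(a+b,c)-H(a,c)-H(b,c)=\Delta(a,b,c)-\Delta(a,c,b)+\Delta(c,a,b).
\]
Set $\psi(t)=H(t,1)$ for $t>0$. Then $u(r)=u(1-r)$ if and only if $\psi(r/(1-r))=0$. The identities
\begin{equation}\label{psi_free}
\psi(1)=0,\qquad\psi(1/t)=-t^{-\alpha}\psi(t)
\end{equation}
hold for any $u$, and each equality
\begin{equation}\label{psi_add}
\psi(s+t)=\psi(s)+\psi(t)
\end{equation}
follows from three instances. Applying \eqref{psi_add} to $t+t$ and to $\frac1{2t}+\frac1{2t}$ gives $(1-2^{2-\alpha})\psi(t)=0$. This is why six instances suffice when $\alpha\neq2$.

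Now let $\alpha=2$, and suppose that $\psi(s)=\psi(t)=0$ has been deduced. By \eqref{psi_free} and \eqref{psi_add}, at most three more instances give the vanishing of $\psi$ at any one of $s+t$, $t/2$, $1/t$ and, if $s>t$, $s-t$. A special case of Hua's identity and the polarization identity,
\[
t^2=\left(\frac1t-\frac1{t+1}\right)^{-1}-t,\qquad st=\frac{(s+t)^2-s^2-t^2}{2},
\]
involve only positive intermediate values. So a bounded number of further instances gives $\psi(st)=0$, or $\psi(s/t)=0$.

It remains to build $p/(q-p)$ from $1$ with few sums, products and quotients, which we do by Brauer's method \cite{Brauer}. Let $B=\lceil\sqrt{\log q}\,\rceil$. Form $2,\dots,B$ by successive additions, then $p$ and $q-p$ by Horner's rule in base $B$, and divide. This takes $O(B+\log q/\log B)=O(\log q/\log\log q)$ operations.

\subsection*{The lower bound}
The computation which shows that derivations solve \eqref{main_eq} in degree two applies equally to first-order deformations of a finite set of instances. A number settled by such a set is therefore a critical value of a coordinate function on an algebraic set, and critical values can be counted. The count is modeled on the one used for the cost of computing integers \cite{dMS}.

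\begin{lem}\label{lem_count_instances}
For $m\geq1$, at most $2^{6m+1}(4m)^{4m}$ numbers $r\in(0,1)\setminus\{1/2\}$ satisfy $N_2(r)\leq m$.
\end{lem}

\begin{proof}
Suppose that a set of at most $m$ instances settles $r$. Both $r$ and $1-r$ are arguments of proper instances in this set, since otherwise the indicator function of one of them would satisfy all its instances. Repeating some of them if necessary, list the proper instances as a sequence of length $m$. Choose distinct numbers $a_1,\dots,a_{4m}\in(0,1)$ that include all their arguments, with $a_1=r$ and $a_2=1-r$.

Each listed instance has arguments $(a_i,a_j,a_k,a_l)$, in the order in which they occur in \eqref{main_eq}. Call the resulting sequence of $m$ quadruples $(i,j,k,l)$ the \emph{pattern}. There are at most $(4m)^{4m}$ patterns. To each quadruple attach the two polynomials
\[
X_k-X_iX_j,\qquad X_i-X_k-(1-X_k)X_l,
\]
and add $X_1+X_2-1$ to the list. We get polynomials $P_1,\dots,P_{2m+1}$ of degree at most two. They depend only on the pattern, and they vanish at $a=(a_1,\dots,a_{4m})$.

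Let $\xi\in\Rr^{4m}$ be annihilated by all the differentials $\dd P_\nu(a)$. For each quadruple,
\[
a_i^2\xi_j=a_i\xi_k-a_k\xi_i,\qquad(1-a_k)^2\xi_l=(1-a_k)\xi_i-(1-a_i)\xi_k,
\]
and therefore
\[
\xi_i+a_i^2\xi_j=\xi_k+(1-a_k)^2\xi_l.
\]
Define $u(a_i)=\xi_i$ for all $i$, and $u=0$ elsewhere. The last identity says that $u$ satisfies the proper instances of our set, with $\alpha=2$. It satisfies the others because $u(0)=u(1)=0$. Hence $\xi_1=\xi_2$. Since also $\xi_1+\xi_2=0$, we get $\xi_1=0$.

It follows that $\dd X_1$ is a linear combination of the $\dd P_\nu(a)$. In other words, $r$ is a value of $X_1$ on the algebraic set
\[
Z=\Bigl\{(X,\lambda)\in\Cc^{4m}\times\Cc^{2m+1}:\ P_\nu(X)=0\text{ for all }\nu,\ \ \dd X_1=\sum_\nu\lambda_\nu\,\dd P_\nu(X)\Bigr\},
\]
which depends only on the pattern. This set is defined by $6m+1$ equations of degree at most two. By B\'ezout's inequality \cite[Ex.~8.3.1]{Fulton}, the number of its irreducible components is at most the product of the degrees, hence at most $2^{6m+1}$. The $P_\nu$ vanish on each component, so $\dd X_1$ restricts to zero on its smooth part, and $X_1$ is constant on the component. Each pattern thus accounts for at most $2^{6m+1}$ values of $r$.
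\end{proof}

Take $m=\lfloor\frac15\log q/\log\log q\rfloor$. Counting $r=1/2$ as well, the number of integers $p$ with $N_2(p/q)\leq m$ is at most $\exp(4m(\log m+c))$, for an absolute constant $c$. For large $q$ we have $\log m+c\leq\log\log q$, so this number is at most $q^{4/5}$. Every other $p$ satisfies $N_2(p/q)\geq m+1$. \qed

\end{document}
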